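# Asymptotic Limits of Convex Objectives on the Noise Variances in the Factor Analysis of a Random Gaussian Star

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constrained Minimum Trace Factor Analysis (CMTFA) recovers a Gaussian latent star with $n$ unit-variance observables exactly when no absolute loading exceeds the sum of the others. We determine how much can be gained by replacing the trace with any convex or quasiconvex function of the noise variances that is fixed before the covariance matrix is seen. Let the absolute loadings be independent, with a $C^2$ density $f$ on $[0,1]$ that is positive at both endpoints. As $n\to\infty$, the smallest failure probability of such an objective, divided by that of the trace, tends to
$$\frac1{f(1)}\ \inf_{0\le a<1}\ \frac1{1-a}\int_a^1 f(x)\,dx .$$
Thus the trace is asymptotically optimal when $f$ is non-increasing. When $f$ is increasing, piecewise linear convex objectives beat it by the optimal asymptotic factor $f(1)$, and they must treat the observables asymmetrically. For uniform loadings the trace fails with probability $1/(n-1)!$, and every objective in the class fails with probability at least $(1-O(\ln^4 n/n))/(n-1)!$. For no $n\ge3$ does any of them reach the value $1/n!$ stated by Hasan, Wei and Moharrer.

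## I. INTRODUCTION

### A. Motivation

Factor analysis writes a correlation matrix $\Sigma_x$ as the sum of a diagonal matrix $D$ of noise variances and a positive semidefinite matrix $\Sigma_x-D$ of small rank. Since rank is hard to minimize, one usually minimizes a convex function of $D$. Minimum trace factor analysis [2] and its constrained version CMTFA [3], [4] use $\operatorname{Tr}(\Sigma_x-D)$. Other choices are a weighted trace [5] and $-\ln\det D$ [6].

Earlier work bearing on this choice is of two kinds. The first fixes the trace and asks when it succeeds. Saunderson et al. [7] characterized the factor spaces that it recovers, using a result of Delorme and Poljak [8] in the case of one factor. The sharp threshold for random factor spaces was found recently [9]–[11]. The second kind compares convex objectives in other problems. The nuclear norm is the convex envelope of the rank on the operator norm ball [12], and it is optimal for certain criteria based on restricted isometry [13]. Lower bounds for broad classes of convex penalties are known in regression with Gaussian design [14]. These results do not compare recovery probabilities in factor analysis, where the observed entries are fixed and only the loadings are random.

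The work closest to ours is that of Hasan, Wei and Moharrer [1]. For a latent star they showed that the CMTFA solution has rank $1$ if the loading vector is non-dominant, and rank $n-1$ otherwise. They motivated the trace as the best convex substitute for the rank. They then drew the loadings uniformly at random and asked how many stars can be recovered together. We ask how far their recovery probability can be improved by changing the objective.

One value in [1] needs a correction. Lemma 5 there gives the probability of dominance as $1/n!$. That is the probability that a *specified* loading is dominant. The $n$ such events are disjoint, so the correct value is $1/(n-1)!$, as in the pick-up sticks problem [15]. This leaves the possibility that a better objective regains the factor $n$, or much more. Every individual star is recovered by some weighted trace, so a star-by-star comparison cannot exclude it.

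Our contributions concern quasiconvex functions of $D$ that do not depend on $\Sigma_x$. To our knowledge, no lower bound over this class was known.

- For uniform loadings and every $n\ge3$, each such objective fails with probability greater than $1/(e\,(n-1)!)$, which exceeds $1/n!$ (Theorem 2).
- For independent absolute loadings with a common $C^2$ density on $[0,1]$, positive at both endpoints, we prove a lower bound with the exact leading constant (Theorem 3).
- For the same densities we construct piecewise linear convex objectives that attain this bound asymptotically. This gives a necessary and sufficient condition for asymptotic optimality of the trace (Theorem 4).

Sections II and III give the notation and the problem. Section IV treats symmetric objectives. Sections V and VI contain the lower bounds and the construction. Section VII evaluates the formulas, Section VIII treats several clusters, and Section IX concludes.

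## II. DEFINITIONS AND NOTATIONS

Throughout, $n\ge3$ and $m=n-1$. Products, quotients, squares and square roots of vectors are taken entrywise. We write $\|x\|$ for the Euclidean norm, $x_{-i}$ for $x$ without its $i$th entry, and $a_+=\max(a,0)$.

A vector $v\ge0$ is *dominant* if $v_i>\sum_{j\ne i}v_j$ for some $i$, and *non-dominant* otherwise. For $x\ge0$ put
$$N(x)=\Big(\big(\textstyle\sum_j x_j\big)^2+\|x\|^2\Big)^{1/2}.$$
This function is homogeneous and increasing in each entry. A unit vector $v\ge0$ is non-dominant exactly when $N(v_{-i})\ge1$ for all $i$.

Let $U$ be uniform on $\{u\in\mathbb R^m:u>0,\ \sum u_j=1\}$. Then $\Pr(U_j>x)=(1-x)^{m-1}$ on $[0,1]$, and $\mathbb E\|U\|^2=2/n$. For $\varphi\ge0$,
$$\int_{\beta>0}\varphi(\beta)\,d\beta=\frac1{(m-1)!}\,\mathbb E\int_0^\infty\varphi(bU)\,b^{m-1}\,db.\tag{1}$$

Let $\xi$ be uniform on the solid simplex $T=\{x\in\mathbb R^m:x>0,\ \sum x_j<1\}$, whose volume is $1/m!$. We can write $\xi_j=E_j/(E_1+\dots+E_n)$ with independent standard exponential variables $E_j$. The law of large numbers then gives
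$$\textstyle\sum_j\xi_j\to1,\qquad n\|\xi\|^2\to2\qquad\text{in probability.}\tag{2}$$

A probability density $f$ on $[0,1]$ is *regular* if $f\in C^2[0,1]$, $f(0)>0$ and $f(1)>0$. For such $f$ define
$$\kappa=\frac{f'(0)}{f(0)},\qquad A_n=\frac{f(0)^m e^{\kappa}}{m!},\qquad c_f=\inf_{0\le a<1}\frac1{1-a}\int_a^1f .$$
Then $0<c_f\le f(1)$. Constants denoted by $C$ or implicit in $O(\cdot)$ depend only on $f$.

In upper bounds we extend $f$ by the value $f(1)$ to the right of $1$. Since $f(x)\le f(0)e^{Cx}$, for $x\ge0$ in $\mathbb R^m$ we have
$$\prod_j f(x_j)\le Cf(0)^m\qquad\text{if }\textstyle\sum_jx_j\le2.\tag{3}$$
If $\max_jx_j$ is small enough, Taylor's formula for $\ln f$ gives
$$\prod_jf(x_j)=f(0)^m\exp\Big(\kappa\textstyle\sum_jx_j+O(\|x\|^2)\Big).\tag{4}$$

## III. FORMULATION OF THE PROBLEM

The star model is $X_i=\alpha_iY+Z_i$, where $Y\sim\mathcal N(0,1)$ and the $Z_i\sim\mathcal N(0,1-\alpha_i^2)$ are independent. Thus
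$$\Sigma_x=\alpha\alpha^T+I-\operatorname{diag}(\alpha^2).$$
The signs of the loadings do not affect which $D$ are feasible, so we take $\alpha\in(0,1)^n$. We describe $D$ by the vector $\ell$ with $\ell_i=1-D_{ii}$. The CMTFA constraints $D\succeq0$ and $\Sigma_x-D\succeq0$ say that $\ell$ lies in
$$F(\alpha)=\{\ell\in[0,1]^n:\ \alpha\alpha^T+\operatorname{diag}(\ell-\alpha^2)\succeq0\}.$$
The star itself is the point $\ell=\alpha^2$.

An *objective* is a function $g:[0,1]^n\to\mathbb R\cup\{+\infty\}$ whose sublevel sets
$$K_t=\{\ell:g(\ell)\le t\},\qquad t\in\mathbb R,$$
are convex. No continuity, monotonicity or symmetry is assumed. The objective *recovers* $\alpha$ if $\alpha^2$ is its unique minimizer on $F(\alpha)$. Uniqueness is required because otherwise a constant function would recover everything. CMTFA uses $g(\ell)=\sum_i\ell_i$, which we denote by $\operatorname{Tr}$.

Let $\alpha_1,\dots,\alpha_n$ be independent with density $f$. Define
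$$p_n(g)=\Pr(g\text{ does not recover }\alpha),\qquad p_n^*=\inf_g p_n(g).$$
Our lower bounds exhibit Borel sets of failures, so they hold for inner probability if the failure set is not measurable.

The objective may depend on $n$ and $f$, but not on the off-diagonal entries of $\Sigma_x$. Some restriction of this kind is necessary. To see this, for a matrix $L$ let $G(L)$ be the minimum of $\mathbb E\sum_{i\ne j}\zeta_i^2\zeta_j^2$ over random vectors $\zeta\in[-1,1]^n$ with $\mathbb E\zeta\zeta^T=L$, or $+\infty$ if there are none. Then $G$ is convex, and Jensen's inequality gives $G(\Sigma_x-D)\ge\sum_{i\ne j}\alpha_i^2\alpha_j^2$. Equality forces $\zeta_i\zeta_j=\alpha_i\alpha_j$ almost surely for all $i\ne j$, hence $\zeta=\pm\alpha$. So $G$ recovers every star. This is the moment idea behind the exact rank one completion of Cosse and Demanet [17].

Two lemmas connect recovery with dominance. The first is the weighted form of a known result [1, Theorem 2], [7], [8].

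**Lemma 1.** *If $w>0$ and $\sqrt w\,\alpha$ is non-dominant, then $\alpha^2$ is the unique minimizer of $\langle w,\ell\rangle$ on $F(\alpha)$.*

**Proof of Lemma 1.** Non-dominant lengths are the sides of a closed, possibly degenerate, polygon. So there are unit vectors $t_i$ with $\sum_i\sqrt{w_i}\,\alpha_it_i=0$. The matrix $\Gamma_{ij}=\sqrt{w_iw_j}\langle t_i,t_j\rangle$ is positive semidefinite, has diagonal $w$, and satisfies $\Gamma\alpha=0$.

For $\ell\in F(\alpha)$ put $L=\alpha\alpha^T+\operatorname{diag}(\ell-\alpha^2)$. Then $\langle w,\ell-\alpha^2\rangle=\operatorname{Tr}(L\Gamma)\ge0$. Equality gives $0=L\Gamma=\operatorname{diag}(\ell-\alpha^2)\Gamma$, so $\ell=\alpha^2$. ∎

**Lemma 2.** *Suppose that an objective $g$ recovers $\alpha$, and let $t=g(\alpha^2)$. There is $w\ge0$ such that $\langle w,\ell\rangle\le1$ on $K_t$ and $v=\sqrt w\,\alpha$ is a non-dominant unit vector.*

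**Proof of Lemma 2.** The convex set $F(\alpha)$ contains the box $\prod_i[\alpha_i^2,1]$, so it has interior points. The point $\alpha^2$ is not one of them, since lowering its first entry makes a $2\times2$ principal minor negative. As $K_t\cap F(\alpha)=\{\alpha^2\}$, separation gives $w\ne0$ with
$$\langle w,\ell\rangle\le\langle w,\alpha^2\rangle\le\langle w,\ell'\rangle\qquad(\ell\in K_t,\ \ell'\in F(\alpha)).$$
The box shows that $w\ge0$. Scale $w$ so that $\|v\|^2=\langle w,\alpha^2\rangle=1$.

Suppose that $v$ is dominant, say $v_1>\sum_{j>1}v_j$. Choose $c_j>\sqrt{w_j}$ with $\sum_{j>1}c_j\alpha_j<v_1$. Put $\Delta_1=-\alpha_1^2/v_1$ and $\Delta_j=\alpha_j/c_j$ for $j>1$. For nonzero $x\perp\alpha$, the Cauchy–Schwarz inequality gives
$$\alpha_1^2x_1^2=\Big(\sum_{j>1}\alpha_jx_j\Big)^2<v_1\sum_{j>1}\Delta_jx_j^2 .$$
So $\operatorname{diag}\Delta$ is positive definite on $\alpha^\perp$. By a Schur complement, $\alpha^2+\tau\Delta\in F(\alpha)$ for small $\tau>0$. But $\langle w,\Delta\rangle\le-v_1+\sum_{j>1}v_j<0$, a contradiction. ∎

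## IV. SYMMETRIC CASE

The standard objectives treat all observables alike. This alone prevents them from improving on the trace.

**Theorem 1.** *An objective invariant under permutations of the coordinates recovers no dominant $\alpha$. The trace recovers every non-dominant $\alpha$, and for regular $f$,*
$$p_n(\operatorname{Tr})=(f(1)+o(1))\,A_n .$$
*For $f\equiv1$ we have exactly $p_n(\operatorname{Tr})=1/(n-1)!$.*

**Proof of Theorem 1.** Suppose that $\alpha_1>\sum_{j>1}\alpha_j$ and that $\alpha$ is recovered. Take $w$ from Lemma 2. Exchanging entries $1$ and $j$ of $\alpha^2$ gives a point of $K_t$, so $(w_j-w_1)(\alpha_1^2-\alpha_j^2)\le0$. Hence $w_j\le w_1$ for all $j$, and $\sqrt w\,\alpha$ is dominant, a contradiction. Lemma 1 gives the statement about non-dominant vectors.

A vector with dominant first entry has the form $s(1,x)$ with $x\in T$. Let $S$ have density $ns^{n-1}$ on $(0,1)$ and be independent of $\xi$. Summing over the $n$ possible dominant entries gives
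$$p_n(\operatorname{Tr})=\frac1{m!}\,\mathbb E\Big[f(S)\prod_jf(S\xi_j)\Big].\tag{5}$$
For $f\equiv1$ this is $1/m!$. In general $S\to1$ in probability, and (2)–(4) with bounded convergence finish the proof. ∎

## V. GENERAL CASE: LOWER BOUNDS

As $t$ grows, $K_t$ extends along the $n$ axes in some order. Once it reaches $\ell_j=r^2$, Lemma 2 limits the weight of coordinate $j$ to $1/r^2$. That coordinate is then less able to balance a large loading elsewhere. An objective can choose the order, but the next lemma shows that it cannot reduce the total effect. We state the lemma for arbitrary measures $h_i$ of height along the axes, because we shall use two different ones.

**Lemma 3.** *Let $g$ be an objective and let $h_1,\dots,h_n:[0,1]^n\to[0,H]$ be any functions. There are non-decreasing functions $R_{ij}:(0,H]\to[0,H]$, $i\ne j$, with the following properties, where $Q_i(s)=\prod_{j\ne i}R_{ij}(s)$.*

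*(a) If $\ell\in K_t$ and $h_i(\ell)=s>0$, then $\sup_{K_t}h_j\ge R_{ij}(s)$.*

*(b) The $n$ sets $\{y\in(0,H]^n:y_j<R_{ij}(y_i)\text{ for all }j\ne i\}$ are disjoint.*

*(c) For $0<z\le H$, we have $\sum_i\int_0^zQ_i(s)\,ds\ge z^n$.*

**Proof of Lemma 3.** Let $I(i,s)$ be the set of $t\in\mathbb R$ for which $K_t$ contains a point with $h_i\ge s$. These sets are closed upwards in $\mathbb R$, so any two are comparable by inclusion.

Write $(j,s')\prec(i,s)$ if $I(j,s')\supsetneq I(i,s)$, or if the two sets are equal and $(s',j)$ precedes $(s,i)$ lexicographically. This is a strict total order, and $(i,s')\prec(i,s)$ whenever $s'<s$. Define
$$R_{ij}(s)=\sup\{s'\in(0,H]:(j,s')\prec(i,s)\},\qquad\sup\emptyset=0 .$$
These functions are non-decreasing, and $0<s'<R_{ij}(s)$ implies $(j,s')\prec(i,s)$.

In (a), we have $t\in I(i,s)\subseteq I(j,s')$ for every such $s'$, which proves the claim.

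Each $y$ has exactly one last pair among $(1,y_1),\dots,(n,y_n)$. On the $i$th set in (b) that pair is $(i,y_i)$, which proves (b).

Conversely, if $(i,y_i)$ is last, then $y_j\le R_{ij}(y_i)$ for all $j\ne i$. The points of $(0,z]^n$ satisfying these inequalities have volume at most $\int_0^zQ_i$. Summing over $i$ proves (c). ∎

The simplest heights already give a bound for every $n$.

**Theorem 2.** *For uniform loadings, every $n\ge3$ and every objective $g$,*
$$p_n(g)\ \ge\ \frac{(1+2/n)^{-(n-1)/2}}{(n-1)!}\ >\ \frac1{e\,(n-1)!}\ >\ \frac1{n!}.$$

**Proof of Theorem 2.** Apply Lemma 3 with $h_i(\ell)=\sqrt{\ell_i}$ and $H=1$. Let
$$\Omega=\{\beta>0:N(\beta)<1\}\subset(0,1)^m.$$
Let $B_i$ consist of the $\alpha\in(0,1)^n$ with $\alpha_j=R_{ij}(\alpha_i)\beta_j$ for all $j\ne i$ and some $\beta\in\Omega$.

Suppose that $\alpha\in B_i$ is recovered, and take $w,v$ from Lemma 2. On $K_t$ we have $w_j\ell_j\le1$, so (a) gives $w_jR_{ij}(\alpha_i)^2\le1$. Then $v_j\le\beta_j$ for $j\ne i$, and $N(v_{-i})<1$. This contradicts non-dominance, so $g$ fails throughout $B_i$.

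The $B_i$ are disjoint by (b). By (c), their total volume is $\operatorname{vol}(\Omega)\sum_i\int_0^1Q_i\ge\operatorname{vol}(\Omega)$. By (1) and Jensen's inequality,
$$\operatorname{vol}(\Omega)=\frac{\mathbb E(1+\|U\|^2)^{-m/2}}{m!}\ge\frac{(1+2/n)^{-m/2}}{m!}.$$
Finally, $(1+2/n)^{m/2}<e<n$. ∎

The factor $e$ is lost in the step $w_j\ell_j\le1$, which discards all other terms of $\langle w,\ell\rangle$. At a typical dominant star these terms add up to about $2/n$, and volumes magnify such an error to a constant. We therefore include them in the heights.

For the rest of this section, $n$ is large and
$$\lambda=\Big(\frac{2\ln n}n\Big)^2,\qquad\sigma_i(\ell)=\sum_{k\ne i}\min(\ell_k,\lambda),\qquad h_i(\ell)=\sqrt{\ell_i}\,e^{\sigma_i(\ell)/2},\qquad H=e^{m\lambda/2}.$$
Take $R_{ij}$ and $Q_i$ from Lemma 3 for these heights. For $u>0$ in $\mathbb R^m$ with $\sum u_j=1$, put
$$\psi(u)=\frac{\lambda(1+m^2\lambda)}2+\sum_j\Big(\lambda-\frac{u_j}4\Big)_+,\qquad b_0(u)=\frac{e^{-\psi(u)}}{\sqrt{1+\|u\|^2}} .$$

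**Lemma 4.** *Let $\alpha\in(0,1)^n$ and $s=h_i(\alpha^2)$. Suppose that $\alpha_j=R_{ij}(s)\,b\,u_j$ for $j\ne i$, where $u>0$, $\sum u_j=1$ and $0<b<b_0(u)$. Then $g$ does not recover $\alpha$.*

**Proof of Lemma 4.** Suppose that it does. Take $w,v$ from Lemma 2, and let $W=\sum_{k=1}^n(1-w_k)_+$. For every $\ell\ge0$,
$$w_k\ell_k\ge\min(\ell_k,\lambda)-\lambda(1-w_k)_+ .$$
Hence for $\ell\in K_t$,
$$w_j\ell_j\le1-\sigma_j(\ell)+\lambda W\le e^{-\sigma_j(\ell)+\lambda W}.$$
That is, $\sqrt{w_j}\,h_j\le e^{\lambda W/2}$ on $K_t$. By Lemma 3(a), the numbers $\theta_j=\sqrt{w_j}R_{ij}(s)$, $j\ne i$, are at most $e^{\lambda W/2}$. With $d_j=(1-\theta_j)_+\in[0,1]$, this gives
$$\theta_j\le(1-d_j)\,e^{\lambda W/2}.\tag{6}$$
Since $R_{ij}\le H$, we also have $w_j\ge(1-d_j)^2e^{-m\lambda}\ge1-2d_j-m\lambda$. The term $k=i$ contributes at most $1$ to $W$, so
$$W\le1+m^2\lambda+2\sum_{j\ne i}d_j.\tag{7}$$
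Put $x=\sum_jd_ju_j\in[0,1]$. Using $\|u\|\le1$,
$$N((1-d)u)^2\le(1-x)^2+\|u\|^2\le1+\|u\|^2-x\le(1+\|u\|^2)\,e^{-x/2}.\tag{8}$$
Now $v_j=\theta_jbu_j$, so (6)–(8) give
$$N(v_{-i})\le b\sqrt{1+\|u\|^2}\,\exp\Big(\frac{\lambda(1+m^2\lambda)}2+\sum_jd_j\big(\lambda-\tfrac{u_j}4\big)\Big)\le\frac b{b_0(u)}<1 .$$
This contradicts the non-dominance of $v$. ∎

It remains to measure the failures that Lemma 4 provides.

**Theorem 3.** *For every regular $f$ there is a constant $C$ such that, for all $n\ge3$ and all objectives $g$,*
$$p_n(g)\ge\Big(1-\frac{C\ln^4n}n\Big)\,c_f\,A_n .$$

**Proof of Theorem 3.** Write $\varepsilon=\ln^4n/n$. By enlarging $C$, we may assume that $n$ is large in terms of $f$.

*Step 1: a set of failures.* Let $\mathcal B$ consist of the vectors $\beta=bu$ with $u>0$, $\sum u_j=1$,
$$\max_ju_j\le\sqrt\lambda,\qquad(1-\sqrt\lambda)\,b_0(u)<b<b_0(u).$$
On $\mathcal B$ we have $\beta_j^2\le\lambda$, $\|u\|^2\le\sqrt\lambda$ and $\psi(u)=O(n\lambda)$. In particular $b=1-O(n\lambda)$.

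Put $\Lambda=2\ln n+m^2\lambda=O(\ln^2n)$ and
$$z=z(\beta)=\exp\big(\|\beta\|^2/2-\lambda\Lambda\big)\le H .$$
Fix $i$. For $\beta\in\mathcal B$ and $0<s<z(\beta)$ with $Q_i(s)\ge n^{-2}$, define
$$\alpha_j=R_{ij}(s)\beta_j\quad(j\ne i),\qquad\sigma=\sum_{j\ne i}\min(\alpha_j^2,\lambda),\qquad\alpha_i=se^{-\sigma/2}.$$
From $Q_i(s)\ge n^{-2}$ and $\ln R_{ij}\le m\lambda/2$ we get
$$\sum_{j\ne i}|\ln R_{ij}(s)|\le\Lambda.\tag{9}$$
Also
$$\min(\alpha_j^2,\lambda)\ge\beta_j^2\min(R_{ij}(s)^2,1)\ge\beta_j^2-2\lambda|\ln R_{ij}(s)|.$$
Summing over $j$ shows that $e^{\sigma/2}\ge z$, so $\alpha_i<1$. The other entries are at most $H\sqrt\lambda<1$. Thus $\alpha\in(0,1)^n$ and $h_i(\alpha^2)=s$, and by Lemma 4 the objective fails at $\alpha$.

Call the set of these points $B_i$. On $B_i$, for $j\ne i$,
$$h_j(\alpha^2)\le H\sqrt\lambda\,R_{ij}(s)<R_{ij}(s).$$
Lemma 3(b), applied to $y=(h_k(\alpha^2))_k$, shows that the $B_i$ are disjoint.

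*Step 2: the density on $B_i$.* Change variables from $\beta$ to $\alpha_{-i}$ with $s$ fixed, and then from $s$ to $\alpha_i$ with $\alpha_{-i}$ fixed. Both changes are linear and invertible, so Fubini's theorem gives
$$d\alpha=e^{-\sigma/2}Q_i(s)\,ds\,d\beta,\qquad e^{-\sigma/2}=1-O(\varepsilon).$$
By (9), $\sum_{j\ne i}\alpha_j=b+O(\sqrt\lambda\,\Lambda)=1+O(\varepsilon)$. Also $\|\alpha_{-i}\|^2=O(\varepsilon)$. So (4) gives
$$\prod_{j\ne i}f(\alpha_j)=(1+O(\varepsilon))\,f(0)^me^\kappa .$$
Both $\alpha_i$ and $s/z$ lie in $(0,1)$ and equal $s+O(\varepsilon)$. Hence $f(\alpha_i)\ge f(s/z)-C\varepsilon$. Writing $\tilde Q_i=Q_i\mathbf 1\{Q_i\ge n^{-2}\}$, we obtain
$$p_n(g)\ge(1-C\varepsilon)f(0)^me^\kappa\int_{\mathcal B}\sum_i\int_0^{z}\big(f(s/z)-C\varepsilon\big)\tilde Q_i(s)\,ds\,d\beta.\tag{10}$$

*Step 3: the integral over $s$.* The function $\tilde Q_i$ is non-decreasing. Each of its superlevel sets in $(0,z)$ is therefore an interval ending at $z$, and on such an interval the average of $f(s/z)$ is at least $c_f$. Integrating over the levels gives
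$$\int_0^zf(s/z)\tilde Q_i(s)\,ds\ge c_f\int_0^z\tilde Q_i(s)\,ds .$$
By Lemma 3(c), $\sum_i\int_0^z\tilde Q_i\ge z^n-H/n$.

Since $n\|u\|^2\le2\ln n$, $b=1-O(n\lambda)$ and $n\lambda\Lambda=O(\varepsilon)$, we have
$$z^n\ge(1-C\varepsilon)\,e^{n\|u\|^2/2}.$$
Thus the sum over $i$ in (10) is at least $(1-C\varepsilon)\,c_f\,e^{n\|u\|^2/2}$.

*Step 4: the integral over $\beta$.* We have $b_0(u)^me^{n\|u\|^2/2}\ge e^{-m\psi(u)}$ and $(1-\sqrt\lambda)^m=O(n^{-2})$. So (1) gives
$$\int_{\mathcal B}e^{n\|u\|^2/2}\,d\beta\ge\frac{1-O(n^{-2})}{m!}\Big(1-\Pr\big(\max_jU_j>\sqrt\lambda\big)-m\,\mathbb E\psi(U)\Big).$$
The probability is at most $m(1-\sqrt\lambda)^{m-1}=O(1/n)$. Each $U_j$ has density at most $m$, so $\mathbb E(\lambda-U_j/4)_+\le2m\lambda^2$. Therefore
$$m\,\mathbb E\psi(U)=O(n\lambda+n^3\lambda^2)=O(\varepsilon).$$
Substituting in (10) proves the theorem. ∎

## VI. GENERAL CASE: ATTAINING THE BOUND

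The sublevel sets of the trace grow along all axes together. Most of its failures then have a dominant loading close to $1$, which explains the factor $f(1)$ in Theorem 1. We shall hold a few axes back at a value $a$ and release them one at a time. This spreads the dominant loading of a failure evenly over $(a,1)$.

A *path* is a continuous, piecewise linear map $\rho:(0,\infty)\to(0,\infty)^n$ that is constant on no interval, and whose coordinates are non-decreasing and run from $0$ to $\infty$. Every $\alpha>0$ has a unique representation $\alpha=\rho(t)u$ with $\|u\|=1$. We write $t=t(\alpha)$ and $u=u(\alpha)$. If $\omega$ is surface measure on the unit sphere of $\mathbb R^n$, then
$$d\alpha=\Big(\prod_j\rho_j\Big)\Big(\sum_ju_j^2\,\frac{\rho_j'}{\rho_j}\Big)\,dt\,d\omega(u).\tag{11}$$

The next lemma turns a path into convex objectives. The device of combining ordered affine functions with suitable multipliers goes back to Afriat [16].

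**Lemma 5.** *For every path and every $\delta>0$, there is a maximum $g$ of finitely many affine functions such that*
$$p_n(g)\le\Pr(u(\alpha)\text{ is dominant})+\delta .$$

**Proof of Lemma 5.** Put $\phi_t(\ell)=\sum_j\ell_j/\rho_j(t)^2-1$. For an integer $J$ and $M>1$, let
$$g_{J,M}(\ell)=\max_{1\le k\le J^2}M^k\phi_{k/J}(\ell).$$
Fix $\alpha$ such that $u(\alpha)$ satisfies all the non-dominance inequalities strictly. By (11), this covers almost every $\alpha$ for which $u(\alpha)$ is non-dominant.

Let $k$ be the largest integer with $k/J<t(\alpha)$. For all large $J$ we have $1\le k\le J^2$, and $\alpha/\rho(k/J)$ is non-dominant by continuity. At $\alpha^2$, the $k$th affine function is positive and all later ones are non-positive. So it attains the maximum there for all large $M$.

By Lemma 1 with $w=\rho(k/J)^{-2}$, this affine function is strictly larger at every other point of $F(\alpha)$. The same then holds for $g_{J,M}$, which therefore recovers $\alpha$. Fatou's lemma, first as $M\to\infty$ and then as $J\to\infty$, finishes the proof. ∎

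We can now state the main result.

**Theorem 4.** *For every regular $f$, as $n\to\infty$,*
$$p_n^*=(c_f+o(1))\,A_n,\qquad\frac{p_n^*}{p_n(\operatorname{Tr})}\to\frac{c_f}{f(1)} .$$
*The same holds if the infimum is restricted to piecewise linear convex objectives. In particular, the trace is asymptotically optimal if and only if*
$$\int_a^1f(x)\,dx\ge(1-a)f(1)\qquad\text{for all }a\in[0,1).$$

**Proof of Theorem 4.** By Theorems 1 and 3, only the upper bound on $p_n^*$ remains.

Fix $a,\eta\in(0,1)$ and an integer $q\ge1$. Let $n>q$ and $r=1+(1+\eta)/n$. For $0\le k\le q$, let $\rho^{(k)}$ have entries $ar$ in positions $k+1,\dots,q$ and entries $r$ elsewhere. Our path goes straight from $0$ to $\rho^{(0)}$, passes through $\rho^{(1)},\dots,\rho^{(q)}=(r,\dots,r)$, and then follows the diagonal to infinity. We estimate $\Pr(u(\alpha)\text{ is dominant})$ segment by segment.

Let $\mathcal C_i$ be the set of positive unit vectors with dominant $i$th entry, and let $\mathcal C=\bigcup_i\mathcal C_i$. Parametrize $\mathcal C_1$ by $u=(1,x)/\sqrt{1+\|x\|^2}$ with $x\in T$. Then $d\omega=(1+\|x\|^2)^{-n/2}dx$, and (2) gives
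$$V:=\omega(\mathcal C_i)=\frac{e^{-1}+o(1)}{m!},\qquad r^mV=\frac{e^\eta+o(1)}{m!}.\tag{12}$$
The normalized measure on $\mathcal C_1$ thus has a bounded density with respect to the law of $\xi$. By (2) and symmetry, outside a subset of $\mathcal C_k$ of measure $o(V)$ we have, uniformly,
$$u_k=1-o(1),\qquad\sum_{j\ne k}u_j=1-o(1),\qquad\|u_{-k}\|=o(1).\tag{13}$$
On all segments but the last, (3) bounds the density of $\alpha=\rho(t)u$ by $Cf(0)^m$ for $u\in\mathcal C$.

*The first segment.* By (11), the points with $u\in\mathcal C$ have volume $a^qr^nV$. Their probability is at most $Ca^qA_n$.

*The segment from $\rho^{(k-1)}$ to $\rho^{(k)}$.* Only the coordinate $y=\rho_k$ moves. By (11), the probability is at most
$$a^{q-k}r^m\int_{ar}^r\int_{\mathcal C}u_k^2\prod_jf(\rho_ju_j)\,d\omega(u)\,dy .$$
By symmetry, $u_k^2\,d\omega$ has total mass $\omega(\mathcal C)/n=V$ on $\mathcal C$. The part of $\mathcal C_k$ where (13) holds carries mass $(1-o(1))V$, so the rest contributes $o(A_n)$.

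Where (13) holds, $\sum_{j\ne k}\rho_ju_j=1+o(1)$, because at most $q$ of the $\rho_j$ differ from $r$. By (4), the product of densities there is $f(0)^me^\kappa(f(y)+o(1))$, uniformly in $y$. Using (12), the segment contributes at most
$$e^\eta a^{q-k}\Big(\int_a^1f+o(1)\Big)A_n .$$

*The last segment.* Here $u(\alpha)$ is dominant exactly when $\alpha$ is, and $\|\alpha\|>r$. In (5), the latter condition requires $1+\|\xi\|^2>r^2$, hence $n\|\xi\|^2>2(1+\eta)$. By (2) and (3), the contribution is $o(A_n)$.

Adding these estimates and applying Lemma 5 with $\delta=A_n/n$ gives
$$\limsup_{n\to\infty}\frac{p_n^*}{A_n}\le\frac{e^\eta}{1-a}\int_a^1f+Ca^q .$$
Only piecewise linear convex objectives were used. Let $q\to\infty$ and $\eta\to0$, and take the infimum over $a\in(0,1)$. By continuity at $a=0$, that infimum is $c_f$. ∎

If $f$ is non-increasing, then $c_f=f(1)$ and nothing can be gained asymptotically. If $f$ is non-decreasing, then $c_f=1$ and the gain is exactly $f(1)$, which can be arbitrarily large. By Theorem 1, any objective that gains must be asymmetric, although the loadings are identically distributed.

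## VII. NUMERICAL RESULTS

The first table evaluates Theorems 1 and 2 for uniform loadings, to three significant digits.

| $n$ | $1/n!$, stated in [1] | Lower bound for every objective | CMTFA |
|---|---|---|---|
| 3 | 0.167 | 0.300 | 0.500 |
| 4 | 0.0417 | 0.0907 | 0.167 |
| 5 | 0.00833 | 0.0213 | 0.0417 |
| 6 | 0.00139 | 0.00406 | 0.00833 |

The second evaluates Theorem 4. In its last row the best value at which to hold an axis back is $a=1/4$.

| $f(x)$ | $f(1)$ | $c_f$ | $\lim p_n^*/p_n(\operatorname{Tr})$ |
|---|---|---|---|
| $1$ | $1$ | $1$ | $1$ |
| $3/2-x$ | $1/2$ | $1/2$ | $1$ |
| $1/2+x$ | $3/2$ | $1$ | $2/3$ |
| $1/2+6(x-1/2)^2$ | $2$ | $7/8$ | $7/16$ |

## VIII. BUILDING A GAUSSIAN TREE

As a step towards latent trees, [1] asks when several independent clusters are all recovered as stars with a prescribed probability. Our bounds give the largest possible number of clusters.

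**Corollary 1.** *Fix $\delta\in(0,1)$ and a regular $f$. Consider independent clusters of $n$ observables, each decomposed separately with its own objective, fixed in advance. As $n\to\infty$, the largest number of clusters that can all be recovered with probability at least $\delta$ is*
$$(1+o(1))\,\frac{\ln(1/\delta)}{c_fA_n}.$$
*For uniform loadings this is $(1+o(1))(n-1)!\ln(1/\delta)$, and CMTFA attains it.*

**Proof of Corollary 1.** By independence, the supremum of the success probability for $k$ clusters is $(1-p_n^*)^k$. Since $p_n^*\to0$, the claim follows from Theorems 1 and 4. ∎

The sufficient condition in [1, Theorem 4] would allow about $n!\ln(1/\delta)$ clusters with uniform loadings. It is valid once $n!$ is replaced by $(n-1)!$, and Corollary 1 shows that no choice of objectives restores the lost factor.

## IX. CONCLUSION

For a Gaussian star whose absolute loadings are independent with a regular density, we found the asymptotically smallest failure probability of any fixed quasiconvex function of the noise variances. It is $c_f/f(1)$ times the failure probability of CMTFA. In the uniform model of [1], CMTFA is optimal up to a relative error $O(\ln^4n/n)$.

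We have not proved that CMTFA is exactly optimal in that model for a fixed $n$, where Theorem 2 leaves a factor smaller than $e$. We also give no bound on the number of affine pieces or the size of the coefficients in the construction of Section VI.
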